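# When Is Forgetting Enough? Minimax Pricing under a General Variation Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one product against an unknown, time-varying linear demand curve with Gaussian noise. We let a known but general seminorm limit the changes in demand, and ask for the smallest worst-case regret. Suppose the seminorm is stable under a smooth change of demand coordinates. We show that the minimax regret then equals the value of an explicit convex program, up to a factor that depends on the seminorm only through its stability constant and its type-2 constant τ. The program yields a randomized policy that fixes its price tests in advance and averages their results linearly. This policy is optimal within a constant for every weighted sum of squared increments, and within a logarithm for every maximum of such sums. In general, other policies can gain a factor of order τ² and no more. Among stable metrics modeled on a given Banach space, polynomial gains occur exactly when the space fails to have some type q < 2. For metrics invariant under cyclic time shifts, we remove the stability assumption and give a Fourier formula that is tight up to τ² and logarithmic factors.

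*Key words:* dynamic pricing, changing environment, minimax regret, experimental design, type of a normed space.

## 1. Introduction.

### 1.1. Background and overview.

A retailer may expect next Saturday to resemble last Saturday, volatility to rise after a product launch, and price sensitivity to revert to a norm. Each belief restricts how demand can move. Each therefore bears on two decisions: when to test prices, and how much weight to give old tests.

Keskin and Zeevi [12] settled these questions for one restriction. If the demand parameters have quadratic variation at most $B$ over $T$ periods, the minimax regret is of order $B^{1/3}T^{2/3}$. It is attained by scheduled tests and a moving window, a form of what they call *information depreciation*. For changes that arrive in bursts, they obtained regret of order $T^{1/2}\log T$ with a different policy, based on detection.

This leaves two basic questions. What determines the cost of a changing environment in general? And what property of an environment makes depreciation sufficient? We answer the first for stable metrics with bounded type constant, and show that type governs the second.

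### 1.2. Main contributions and qualitative insights.

**A formula for the cost of change.** Let $K$ be the set of paths that a demand parameter may follow. Let $W_{ts}$ be the weight that period $t$ gives to information from period $s<t$, and let $W_{\cdot s}$ be the $s$th column of $W$. Define

$$
\Psi=\min_{W}\Big\{\max_{x\in K}\|x-Wx\|^2+\sum_{s=1}^T h(\|W_{\cdot s}\|)\Big\},\qquad
h(z)=\begin{cases}2z,&z\le1,\\ 1+z^2,&z>1.\end{cases}\tag{1.1}
$$

The minimum is over strictly lower triangular matrices, and norms are Euclidean. For an $A$-stable metric with type constant $\tau$ (see Section 2), Theorem 3 gives

$$
c\,\Psi/(A\tau)^2\ \le\ \text{minimax regret}\ \le\ C\,\Psi .
$$

The constants do not depend on the horizon or the metric. The lower bound covers all policies, including those that adapt their experiments to observed sales. For every nonnegatively weighted sum of squared increments, $A=\tau=1$, and a semidefinite program produces a policy that is optimal within a constant.

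**The time value of information.** Our policy tests in period $s$ with probability $\min\{1,\|W_{\cdot s}\|\}$. The right intensity of experimentation is thus the Euclidean length of the weights that the result will receive later. A window of length $n^2$ gives a test frequency of $1/n$, which is the tuning in [12].

**Smooth and bursty environments.** The factor $\tau^2$ cannot be improved. Theorem 4 also gives an exact criterion for depreciation to attain the optimal regret exponent throughout a family of stable metrics. Among the $q$-variation metrics with unit budget, depreciation is rate optimal precisely when $q\ge2$. Quadratic variation lies on the boundary.

**Organization of the paper.** Section 2 formulates the problem, and Section 3 establishes the formula. Section 4 studies the limits of depreciation. Section 5 treats time-homogeneous metrics, and Section 6 concludes. Proofs are in the appendices.

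### 1.3. Related literature.

The minimax results we know for pricing and bandit optimization in changing environments concern particular measures of change. These include variation of the objective [2, 5, 17], switches and path length [13], and quadratic variation [9, 12]. Jiang and Zhao [9] recently obtained near-optimal rates with covariates and without knowing the budget or the number of change-points. We take the metric as known and let its form be general. Jacobsen and Orabona [8] study general quadratic measures of change in online linear optimization, where feedback is complete and experimentation has no cost.

In statistics, the near-optimality of linear estimators is known for quadratically convex sets (Donoho, Liu and MacGibbon [6]) and for ellitopes (Juditsky and Nemirovski [10]). Neykov [15] uses type 2 to obtain efficient estimators over convex bodies. We borrow from this literature the passage to covariance matrices and Gaussian priors. In our problem the estimates must also be causal, the design may be adaptive, and every pricing error generates information.

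The link between optimal design and sums of column norms appears in Sagnol and Pauwels [16]. Bounding information by regret goes back, in pricing, to [3, 11]. As in [11], we use the van Trees inequality [7]. Baby and Wang [1] show that linear forecasters are suboptimal under total variation when observations are free. Lemma 2 is a counterpart with costly observations.

## 2. Problem formulation.

**Basic model elements.** In period $t=1,\dots,T$, with $T\ge2$, the seller chooses $p_t\in[\ell,u]\subset(0,\infty)$ and observes

$$
D_t=\alpha_t+\beta_tp_t+\epsilon_t .
$$

The shocks are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The vector $\theta_t=(\alpha_t,\beta_t)$ lies in a compact rectangle $\Theta\subset(0,\infty)\times(-\infty,0)$ with nonempty interior. The optimal price $\varphi(\theta)=-\alpha/(2\beta)$ lies in $[\ell,u]$ for every $\theta\in\Theta$. Charging $p$ loses the fraction $(1-p/\varphi(\theta))^2\le(u/\ell)^2$ of the optimal expected revenue.

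Let $\theta^\circ=(\alpha^\circ,\beta^\circ)$ be the center of $\Theta$, and let $p^\circ=\varphi(\theta^\circ)$. Write

$$
\alpha_t=\alpha^\circ(1+a_t),\qquad \beta_t=\beta^\circ(1+b_t),
$$

so that $a,b\in[-1,1]^T$.

**Changing demand environments.** A *variation metric* is a function $N$ on $\mathbb R^T$ that is a seminorm on a subspace and equals $+\infty$ elsewhere. The budget is absorbed into its scale. Nature may choose any path in $\Theta^T$ with $N(a)\le1$ and $N(b)\le1$. Put

$$
K=\{x\in[-1,1]^T:N(x)\le1\}.
$$

The *type constant* of $N$ is the least $\tau\ge1$ such that

$$
\mathbb E\,N\Big(\sum_i g_ix^i\Big)^2\le\tau^2\sum_iN(x^i)^2\tag{2.1}
$$

for all finite families of paths $x^i$. Here and below, the $g_i$ are independent standard normal variables.

For $A\ge1$, call $N$ *$A$-stable* if

$$
N(x)\le1\quad\Longrightarrow\quad N(\sin x)\le A\ \text{ and }\ N(\sin^2x)\le A,\tag{2.2}
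$$

where functions act coordinatewise. This is a weak form of the requirement that a smooth reparametrization of demand should not inflate its variation. The sine is just a convenient bounded coordinate.

**Increment metrics.** Set $x_0=0$. For any compact set $\mathcal C$ of arrays of nonnegative weights, let

$$
N(x)^2=\max_{(c_{st})\in\mathcal C}\ \sum_{0\le s<t\le T}c_{st}(x_t-x_s)^2.\tag{2.3}
$$

A single array can encode seasonal lags, a calendar of volatility, and mean reversion. One array for each partition of the horizon gives the model of [12], up to a constant factor in $B$.

Every metric (2.3) is 1-stable, because $\sin$ and $\sin^2$ are 1-Lipschitz and vanish at zero. If $\mathcal C$ is a singleton, then $\tau=1$. In general,

$$
\tau^2\le4\log(2T^2).\tag{2.4}
$$

To see this, standardize the nondegenerate increments of $X=\sum_ig_ix^i$, and let $Z$ be the largest in absolute value. Then $N(X)^2\le Z^2\sum_iN(x^i)^2$. The expected maximum of $m$ squared standard normals is at most $4\log(2m)$, by Jensen's inequality and $\mathbb Ee^{g^2/4}=\sqrt2$.

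**Pricing policies and performance metric.** A policy chooses $p_t$ from past observations and an independent random seed. Unlike [12], we allow randomization. The regret of a policy on a path is

$$
\mathbb E\sum_{t=1}^T\big(1-p_t/\varphi(\theta_t)\big)^2 .
$$

Let $\mathcal R^*(N)$ be the infimum, over all policies, of the worst-case regret.

Fix distinct test prices $y_1,y_2\in[\ell,u]$, and put $d_i^\circ=\alpha^\circ+\beta^\circ y_i$. Before selling begins, a *depreciation policy* chooses, possibly at random, real weights $w_{ts}$ and disjoint sets of periods $\mathcal X_1,\mathcal X_2$. It charges $y_i$ on $\mathcal X_i$. In any other period it computes

$$
\hat d_{i,t}=d_i^\circ+\sum_{s\in\mathcal X_i,\ s<t}w_{ts}(D_s-d_i^\circ),\qquad i=1,2.\tag{2.5}
$$

It then charges $\varphi(\Pi\hat\theta_t)$. Here $\hat\theta_t$ describes the line through the points $(y_i,\hat d_{i,t})$, and $\Pi$ is Euclidean projection onto $\Theta$. The moving window and decaying weights policies of [12] have this form. Let $\mathcal R^{\rm dep}(N)$ be the infimum of the worst-case regret over depreciation policies.

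Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\Theta,\ell,u,\sigma,y_1,y_2$.

## 3. Analysis under a general variation metric.

### 3.1. A lower bound on regret.

For a covariance matrix $\Sigma$ and $\rho\in[0,\infty)^T$, define

$$
P_t(\Sigma,\rho)=\min_{w:\ w_s=0\text{ for }s\ge t}\Big\{(e_t-w)^{\mathsf T}\Sigma(e_t-w)+\sum_{s<t}\frac{w_s^2}{\rho_s}\Big\}.\tag{3.1}
$$

Here $e_t$ is a coordinate vector, $0/0=0$, and $z/0=\infty$ for $z>0$. This is the error in predicting a Gaussian path at time $t$ from earlier observations with precisions $\rho_s$. Set

$$
G(\Sigma)=\min_{\rho\in[0,1]^T}\sum_{t=1}^T\big(\rho_t+P_t(\Sigma,\rho)\big).
$$

Call $\Sigma$ *admissible* if $\Sigma_{tt}\le1$ for all $t$ and $\mathbb E N(X)^2\le1$ for $X\sim\mathcal N(0,\Sigma)$.

**Theorem 1. (lower bound on regret)** *If $N$ is $A$-stable, then $\mathcal R^*(N)\ge cA^{-2}G(\Sigma)$ for every admissible $\Sigma$.*

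**Outline of the argument.** The lower bound in [12] uses demand lines through a common point. In that family, the seller learns for free once the optimal price moves away from the common point. We use instead

$$
\alpha=\alpha^\circ(1+x),\qquad\beta=\beta^\circ(1+x)^2.\tag{3.2}
$$

These lines are tangent to an equal-revenue curve, and they satisfy

$$
\frac{\partial}{\partial x}(\alpha+\beta p)=\alpha^\circ\Big(1-\frac p{\varphi(\theta)}\Big).\tag{3.3}
$$

Information about $x$ is therefore exactly proportional to regret, wherever the optimal price goes. Under a suitable prior, the expected losses $R_t$ of any policy must satisfy $R_t\ge cA^{-2}P_t(\Sigma,R)$ for every $t$. The deterministic sequence $R$ thus acts as a test calendar, and its total cost is at least of order $A^{-2}G(\Sigma)$.

### 3.2. Designing a depreciation policy.

Given a strictly lower triangular $W$, put $\rho_s=\min\{1,\|W_{\cdot s}\|\}$. Independently for each $s$, assign period $s$ to $\mathcal X_1$ or $\mathcal X_2$ with probability $\rho_s/2$ each. Use the weights $w_{ts}=2W_{ts}/\rho_s$ in (2.5). Call this policy $\pi(W)$.

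**Theorem 2. (performance of depreciation)** *For every variation metric, the worst-case regret of $\pi(W)$ is at most $C$ times the objective of (1.1) at $W$. In particular, $\mathcal R^{\rm dep}(N)\le C\Psi$.*

### 3.3. Matching the bounds.

The quantities in Theorems 1 and 2 are dual to each other.

**Lemma 1. (duality)** *For every nonempty compact convex set $\mathcal S$ of covariance matrices,*

$$
\min_W\Big\{\max_{\Sigma\in\mathcal S}\operatorname{tr}\big((I-W)\Sigma(I-W)^{\mathsf T}\big)+\sum_sh(\|W_{\cdot s}\|)\Big\}=\max_{\Sigma\in\mathcal S}G(\Sigma).
$$

*In particular, $\Psi$ is the maximum of $G$ over $\mathcal S_K=\operatorname{conv}\{xx^{\mathsf T}:x\in K\}$.*

**Theorem 3. (minimax regret)** *If $N$ is $A$-stable and has type constant $\tau$, then*

$$
\frac{c\,\Psi}{A^2\tau^2}\le\mathcal R^*(N)\le\mathcal R^{\rm dep}(N)\le C\,\Psi .
$$

*Hence depreciation is optimal within a factor $C\log T$ for every metric (2.3), and within a factor $C$ when $\mathcal C$ is a singleton.*

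For quadratic metrics, the policy can be computed efficiently.

**Corollary 1. (a semidefinite program)** *Let $N(x)^2=x^{\mathsf T}Qx$ define an $A$-stable metric. Let $W$ solve*

$$
\begin{aligned}
\min_{W,\ \lambda\ge0,\ \mu\ge0}\quad&\lambda+\sum_t\mu_t+\sum_sh(\|W_{\cdot s}\|)\\
\text{subject to}\quad&(I-W)^{\mathsf T}(I-W)\preceq\lambda Q+\operatorname{diag}(\mu),
\end{aligned}
$$

*with $W$ strictly lower triangular. Then $\pi(W)$ has worst-case regret at most $CA^2\mathcal R^*(N)$.*

**Discussion.** The squared error of a linear rule depends on a random environment only through its second moments. The rule must therefore pay for the Gaussian environment with those moments. Inequality (2.1) says that nature can afford this Gaussian environment after shrinking it by $\tau$. Theorem 1 then shows that neither adaptive testing nor nonlinear estimation avoids the cost.

## 4. Bursty changes and the limits of depreciation.

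A burst at an unknown date has the same second moments as small fluctuations at all dates. A depreciation policy cannot exploit the difference.

**Lemma 2. (cost of one burst)** *Let $I_1,\dots,I_n$ be disjoint sets of $L$ periods each, and let $0<\delta\le1$. If $N(\delta\mathbf 1_{I_k})\le1$ for all $k$, then*

$$
\mathcal R^{\rm dep}(N)\ge c\min\{L\delta^2,\ n\sqrt L\}.
$$

A nonlinear estimator can do better. The next bound follows from the standard method of exponential weights [4].

**Lemma 3. (selecting among candidate paths)** *Suppose every path in $K$ is within Euclidean distance $\varepsilon$ of a finite set $\mathcal F\subset[-1,1]^T$. Then*

$$
\mathcal R^*(N)\le C\big(\varepsilon^2+\sqrt{T\log(2|\mathcal F|)}\big).
$$

A Banach space $E$ has *type $q$* if there is $C_q\ge1$ such that

$$
\mathbb E\Big\|\sum_ig_iv_i\Big\|_E^2\le C_q^2\Big(\sum_i\|v_i\|_E^q\Big)^{2/q}
$$

for all finite families in $E$. This is equivalent to the usual definition with random signs. Call $N$ *modeled on $E$* if $N(x)=\inf\{\|v\|_E:Uv=x\}$ for some linear map $U$ from a finite-dimensional subspace of $E$ into $\mathbb R^T$. Thus $E$ measures the causes of change, and $U$ describes their effect over time.

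**Theorem 4. (when depreciation suffices)**

*(a) For every $\tau\ge1$, there are a horizon and a 1-stable metric with type constant at most $\tau$ such that $\mathcal R^{\rm dep}(N)\ge c\tau^2\mathcal R^*(N)$ and $\mathcal R^{\rm dep}(N)>0$.*

*(b) For an infinite-dimensional Banach space $E$, the following are equivalent.*

1. *$E$ has type $q$ for every $q\in[1,2)$.*
2. *For every $A\ge1$ and $\gamma>0$, there is $C'$ such that $\mathcal R^{\rm dep}(N)\le C'T^\gamma\mathcal R^*(N)$ for all $T$ and all $A$-stable metrics $N$ modeled on $E$.*

For a concrete family, take $q\ge1$ and $1\le B\le T$, and let

$$
N(x)=\Big(B^{-1}\max_{t_0<\dots<t_k}\sum_{j=1}^k|x_{t_j}-x_{t_{j-1}}|^q\Big)^{1/q},\qquad H=T(B/T)^{2/(q+4)} .
$$

**Corollary 2. (quadratic variation is the boundary)** *With constants that may also depend on $q$:*

*(a) If $q\ge2$, then $\mathcal R^*(N)\asymp\mathcal R^{\rm dep}(N)\asymp H$.*

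*(b) If $q<2$, then $cH\le\mathcal R^*(N)\le CH\sqrt{\log T}$. If also $B=1$, then $\mathcal R^{\rm dep}(N)\asymp T^{2/3}$.*

The case $q=2$ recovers the rate $B^{1/3}T^{2/3}$ of [12]. For total variation with unit budget, the optimal exponent is $3/5$, but no calendar and no weights in (2.5) improve on $2/3$.

## 5. Time-homogeneous demand environments.

Call $N$ *homogeneous* if it is invariant under cyclic shifts of the periods. Let $\hat x$ be the unitary discrete Fourier transform of $x$. For a set $S$ of frequencies, define

$$
\mathcal E(S)=\max_{x\in K}\sum_{\omega\notin S}|\hat x_\omega|^2,\qquad \Phi=\min_S\big\{\sqrt{|S|T}+\mathcal E(S)\big\}.
$$

The two terms are the cost of learning the frequencies in $S$ and the cost of ignoring the others.

**Theorem 5. (Fourier formula)** *For every homogeneous metric with type constant $\tau$, stable or not,*

$$
\frac{c\,\Phi}{\tau^2+\log T}\le\mathcal R^*(N)\le\mathcal R^{\rm dep}(N)\le C\,\Phi\sqrt{\log T}.
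$$

*If also $N(x)^2=x^{\mathsf T}Qx$, and $Q$ has eigenvalues $\lambda_1\le\dots\le\lambda_T$, then $\tau=1$ and*

$$
\Phi\asymp\min_{0\le j\le T}\big\{\sqrt{jT}+1/\lambda_{j+1}\big\},\qquad\lambda_{T+1}=\infty.\tag{5.1}
$$

**Drifting seasonal demand.** Let the season length $m$ divide $T$, and let $(\nabla_mx)_t=x_t-x_{t-m}$, with cyclic indices. Take $N(x)^2=\|\nabla_m^kx\|^2/B$, where $k\ge1$ is fixed and $0<B\le T$. The eigenvalues are $(2\sin(\pi im/T))^{2k}/B$ for $0\le i<T$. Thus $\lambda_j=0$ for $j\le m$, and $\lambda_j\asymp(j/T)^{2k}/B$ for $j>m$. Up to logarithms and constants depending on $k$, the minimax regret is

$$
\sqrt{mT}+B^{1/(4k+1)}T^{4k/(4k+1)}.
$$

The season length affects the cost of learning the initial profile, but not the cost of following its drift.

## 6. Concluding remarks.

**Discussion of main findings.** For stable metrics of bounded type constant, learning, earning and depreciation reduce to one convex program. Its solution gives the weights, and the weights give the test calendar. Reacting to sales in any more elaborate way improves worst-case regret by at most a constant factor.

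**Scope of the results.** The metric and its scale must be known. Theorems 1 and 3 need stability, which we have removed only for homogeneous metrics and at a logarithmic cost. Theorem 4 concerns families of metrics. It does not say that depreciation fails for each individual metric with large $\tau$. A formula for the minimax regret of all such metrics remains open.

## Appendix A: Proofs of the results in Section 3.

Write $\Sigma=MM^{\mathsf T}$ and $m_t=M^{\mathsf T}e_t$. Solving the least squares problem (3.1) gives

$$
P_t(\Sigma,\rho)=m_t^{\mathsf T}\Big(I+\sum_{s<t}\rho_sm_sm_s^{\mathsf T}\Big)^{-1}m_t
=\max_{v\ne0}\frac{(m_t\cdot v)^2}{\|v\|^2+\sum_{s<t}\rho_s(m_s\cdot v)^2}.\tag{A.1}
$$

By (3.1), $P_t$ is nonincreasing in $\rho$, and for $\lambda\ge1$,

$$
P_t(\Sigma,\lambda\rho)\ge\frac{P_t(\Sigma,\rho)}\lambda,\qquad
P_t(\Sigma/\lambda,\rho)\ge\frac{P_t(\Sigma,\rho)}\lambda,\qquad
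G(\Sigma/\lambda)\ge\frac{G(\Sigma)}\lambda.\tag{A.2}
$$

The next lemma confines a Gaussian prior to the budget while losing only a constant.

**Lemma A.1. (information inequality)** *Suppose $\mathbb EN(X)^2\le1/16$ for $X\sim\mathcal N(0,\Sigma)$. There is a random path $Y$, with $N(Y)\le1$ almost surely and $\mathbb EY_t^2\le2\Sigma_{tt}$, that has the following property.*

*Let $\alpha(\cdot),\beta(\cdot),\psi(\cdot)$ have bounded continuous derivatives. Run any policy on $\theta_t=(\alpha(Y_t),\beta(Y_t))$, and put*

$$
J_s=\sigma^{-2}\,\mathbb E\big(\alpha'(Y_s)+\beta'(Y_s)p_s\big)^2 .
$$

*Then, for every $t$ and every bounded measurable function $\zeta$ on $[\ell,u]$,*

$$
\mathbb E\big(\zeta(p_t)-\psi(Y_t)\big)^2\ge\tfrac15\big(\mathbb E\psi'(Y_t)\big)^2P_t(\Sigma,J).
$$

**Proof.** Let $g$ be a standard normal vector with density $\phi$. Since $N(Mg)$ is finite almost surely, $v\mapsto N(Mv)$ is a finite seminorm. For a unit vector $v$, we have $\mathbb E[g\mid g\cdot v]=(g\cdot v)v$. Jensen's inequality therefore gives $N(Mv)^2\le\mathbb EN(Mg)^2\le1/16$.

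It follows that $\chi(\xi)=(1-N(M\xi))_+$ is $\frac14$-Lipschitz. Moreover,

$$
Z:=\mathbb E\chi(g)^2\ge1-2\,\mathbb EN(Mg)\ge\tfrac12 .
$$

Let $\xi$ have density $f=\phi\chi^2/Z$, and put $Y=M\xi$. Then $N(Y)\le1$, and $f\le2\phi$ gives the moment bound. For any direction $v$, Minkowski's inequality yields

$$
\mathbb E(\partial_v\log f(\xi))^2\le Z^{-1}\,\mathbb E\big(2\partial_v\chi(g)-\chi(g)\,g\cdot v\big)^2\le2\big(\tfrac32\|v\|\big)^2\le5\|v\|^2 .
$$

Given the policy's seed, $p_s$ is a function of earlier demands. The logarithm of the joint density of $(\xi,D_1,\dots,D_{t-1})$ therefore has directional derivative

$$
S_v=\partial_v\log f(\xi)+\sigma^{-2}\sum_{s<t}\epsilon_s\big(\alpha'(Y_s)+\beta'(Y_s)p_s\big)(m_s\cdot v).
$$

Conditionally on $\xi$, the sum is a martingale. Hence

$$
\mathbb ES_v^2\le5\|v\|^2+\sum_{s<t}J_s(m_s\cdot v)^2 .
$$

For fixed seed and demands, the joint density is locally Lipschitz in $\xi$, and both it and its gradient have Gaussian decay. Integration by parts gives

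$$
\mathbb E\big[(\zeta(p_t)-\psi(Y_t))S_v\big]=(m_t\cdot v)\,\mathbb E\psi'(Y_t).
$$

Apply the Cauchy–Schwarz inequality and maximize over $v$, using (A.1). Q.E.D.

**Proof of Theorem 1.** Apply Lemma A.1 to $\Sigma/16$. Choose a constant $\kappa_0\in(0,1/3]$ such that relative deviations from $\theta^\circ$ of size at most $3\kappa_0$ remain in $\Theta$. Put $\kappa=\kappa_0/A$ and $x_t=\psi(Y_t):=\kappa\sin Y_t$, and define $\theta_t$ by (3.2).

Then $a=x$ and $b=2x+x^2$. By (2.2), $N(a)\le\kappa_0$ and $N(b)\le3\kappa_0\le1$. The path is thus feasible almost surely.

Let $R_t$ be the policy's expected loss in period $t$ under this prior, and put $\rho_t=(\ell/u)^2R_t\in[0,1]$. Identity (3.3) gives $J_s\le(\alpha^\circ/\sigma)^2R_s\le C\rho_s$.

Take $\zeta(p)=p^\circ/p-1$. Since $\varphi(\theta_t)=p^\circ/(1+x_t)$,

$$
\big(1-p_t/\varphi(\theta_t)\big)^2=(p_t/p^\circ)^2\big(\zeta(p_t)-x_t\big)^2 .
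$$

Also, $\mathbb E\psi'(Y_t)\ge\kappa(1-\mathbb EY_t^2/2)\ge15\kappa/16$. Lemma A.1 and (A.2) now give

$$
R_t\ge c\kappa^2P_t(\Sigma/16,J)\ge cA^{-2}P_t(\Sigma,\rho).
$$

Because $R_t\ge\rho_t$ as well,

$$
\sum_tR_t\ge cA^{-2}\sum_t\big(\rho_t+P_t(\Sigma,\rho)\big)\ge cA^{-2}G(\Sigma).
$$

The worst-case regret is at least this average. Q.E.D.

**Proof of Theorem 2.** Let $z_{i,s}=\alpha^\circ a_s+\beta^\circ y_ib_s$. If $\rho_s=0$, then column $s$ of $W$ vanishes and can be ignored. Otherwise, set

$$
Z_{i,s}=(2/\rho_s)\,\mathbb I\{s\in\mathcal X_i\}(z_{i,s}+\epsilon_s).
$$

These variables are independent across $s$, with means $z_{i,s}$ and variances at most $C/\rho_s$. Since $\hat d_{i,t}-d_i^\circ=\sum_sW_{ts}Z_{i,s}$,

$$
\sum_t\mathbb E(\hat d_{i,t}-d_i^\circ-z_{i,t})^2\le\|z_i-Wz_i\|^2+C\sum_s\frac{\|W_{\cdot s}\|^2}{\rho_s}.
$$

The first term is at most $C\max_{x\in K}\|x-Wx\|^2$, because $a,b\in K$.

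A line depends linearly on its values at $y_1$ and $y_2$, the map $\Pi$ is nonexpansive, and $\varphi$ is Lipschitz on $\Theta$. So the regret outside test periods is at most $C$ times the sum of the displayed errors over $i=1,2$. Tests cost at most $C\sum_s\rho_s$. Finally, $\rho_s+\|W_{\cdot s}\|^2/\rho_s=h(\|W_{\cdot s}\|)$. Q.E.D.

**Proof of Lemma 1.** The objective is continuous, convex and coercive in $W$, and affine in $\Sigma$. The minimax theorem lets us exchange the minimum and maximum. Substitute

$$
h(z)=\min_{0\le\rho\le1}(\rho+z^2/\rho).
$$

For fixed $\Sigma$ and $\rho$, the minimization over $W$ separates by rows. Row $t$ contributes $P_t(\Sigma,\rho)$. Q.E.D.

**Proof of Theorem 3.** By Lemma 1, $\Psi=G(\Sigma)$ for some convex combination $\Sigma=\sum_i\nu_ix^i(x^i)^{\mathsf T}$ with $x^i\in K$. Its diagonal entries are at most 1. The Gaussian vector $X=\sum_i\sqrt{\nu_i}\,g_ix^i$ has covariance $\Sigma$, and (2.1) gives $\mathbb EN(X)^2\le\tau^2$. Hence $\Sigma/\tau^2$ is admissible. Apply Theorem 1, (A.2) and Theorem 2. The last assertion follows from the discussion of (2.3) and (2.4). Q.E.D.

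**Proof of Corollary 1.** The admissible matrices form the compact convex set

$$
\mathcal S=\{\Sigma\succeq0:\operatorname{tr}(Q\Sigma)\le1,\ \Sigma_{tt}\le1\text{ for all }t\}\supseteq\mathcal S_K .
$$

Fix $W$. By semidefinite duality, the least feasible value of $\lambda+\sum_t\mu_t$ equals $\max_{\Sigma\in\mathcal S}\operatorname{tr}((I-W)\Sigma(I-W)^{\mathsf T})$. Duality applies because both programs are strictly feasible.

By Lemma 1, the optimal value in the corollary is $\max_{\mathcal S}G$. This is at most $CA^2\mathcal R^*(N)$ by Theorem 1. It is also at least the objective of (1.1) at the optimal $W$, so Theorem 2 completes the proof. Schur complements and the formula for $h$ above put the program in semidefinite form. Q.E.D.

## Appendix B: Proofs of the results in Section 4.

**Proof of Lemma 2.** Since $y_1\ne y_2$, we can label the test prices so that $y_1\ne p^\circ$ and $y_2\ne2p^\circ$. For $z\in\mathbb R^2$, let $\theta(z)$ describe the line through the points $(y_i,d_i^\circ+z_i)$, and put $F(z)=\varphi(\Pi\theta(z))$.

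The function $F$ has a global Lipschitz constant $C_F$. It is smooth near zero, and $\partial_1F(0)$ is a nonzero multiple of $y_2-2p^\circ$. Choose $\gamma>0$ so that $\theta(z)$ is interior to $\Theta$ and $|\partial_1F(z)|\ge\gamma$ on $[-\gamma,\gamma]^2$.

*Environments.* Environment 0 has $\theta_t=\theta^\circ$ throughout. Environment $k$ has $\theta_t=\theta(\kappa\delta,0)$ on $I_k$ and $\theta^\circ$ elsewhere. For a small constant $\kappa\le\gamma$, all these environments are feasible. The optimal price $p'$ during the burst satisfies $|p'-p^\circ|\ge\gamma\kappa\delta$.

Each corner of $\Theta$ has an optimal price that either equals $p^\circ$ or lies at a fixed positive distance from it. After reducing $\kappa$, every corner price is therefore at least $\gamma\kappa\delta$ from $p'$.

*One period.* Condition on the calendar and the weights, and let $n_k=|I_k\cap\mathcal X_1|$. For $t\in I_k$, let $e_t^0$ and $e_t^k$ be the expected squared pricing errors in environments 0 and $k$. We claim that

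$$
e_t^0+\frac{e_t^k}n\ge c\min\Big\{\frac{\delta^2}n,\ \frac1{1+n_k}\Big\}.\tag{B.1}
$$

In a test period, the price is the same in both environments, so $e_t^0+e_t^k\ge(p'-p^\circ)^2/2$.

In any other period, using the same shocks, the two prices are $F(Z_1,Z_2)$ and $F(Z_1+\bar w\kappa\delta,Z_2)$. Here $Z_1,Z_2$ are independent centered Gaussians with standard deviations $s_1,s_2$, and

$$
\bar w=\sum_{s\in I_k\cap\mathcal X_1,\ s<t}w_{ts}.
$$

The Cauchy–Schwarz inequality gives $\sigma^2\bar w^2\le n_ks_1^2$. Let $\bar s$ be a large constant.

*Case 1: $\max\{s_1,s_2\}>\bar s$.* Each coordinate of $\theta(z)$ depends on both $z_1$ and $z_2$ with nonzero coefficients. For large $\bar s$, each coordinate of $\hat\theta_t$ therefore falls outside its range with probability at least $3/4$, whatever its mean. So $\Pi\hat\theta_t$ is a corner with probability at least $1/2$, and $e_t^k\ge c\delta^2$.

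*Case 2: $|\bar w|\le\gamma/(2C_F)$.* The two prices differ by at most $|p'-p^\circ|/2$. Hence $e_t^0+e_t^k\ge c\delta^2$.

*Case 3: neither holds.* Then $n_k\ge1$ and $s_1^2\ge c/n_k$. The event

$$
|Z_2|\le\gamma,\qquad\frac{\gamma s_1}{2\bar s}\le|Z_1|\le\frac{\gamma s_1}{\bar s}
$$

has probability at least $c$. On it, $|F(Z_1,Z_2)-F(-Z_1,Z_2)|\ge2\gamma|Z_1|$. The symmetry of $Z_1$ gives $e_t^0\ge cs_1^2\ge c/n_k$. This proves (B.1).

*Summation.* Each test at $y_1$ costs at least $c$ in environment 0. Writing $\Delta^k$ for the regret in environment $k$, we obtain

$$
\Delta^0+\frac1n\sum_{k=1}^n\Delta^k\ge c\sum_{k=1}^n\Big(n_k+L\min\Big\{\frac{\delta^2}n,\frac1{1+n_k}\Big\}\Big)\ge c\min\{L\delta^2,n\sqrt L\}.
$$

The last step uses $n_k+L/(1+n_k)\ge2\sqrt L-1\ge\sqrt L$. After averaging over the calendar and the weights, the left side is at most twice the worst-case regret. Q.E.D.

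**Proof of Lemma 3.** Put $\rho=\sqrt{\log(2|\mathcal F|)/T}$. If $\rho>1$, the bound is trivial. Otherwise, test each $y_i$ with probability $\rho/2$ in each period.

Each $f\in\mathcal F^2$ is a candidate for $(a,b)$ and specifies a parameter path $\theta^f$. Give it probability $\nu_t(f)$ proportional to $\exp(-\eta\,\mathrm{SSE}_t(f))$, where $\mathrm{SSE}_t(f)$ is its sum of squared residuals in earlier tests. Outside tests, charge $\varphi(\Pi\sum_f\nu_t(f)\theta_t^f)$.

In a test, let $d_t(f)$ be the candidate's error in mean demand, so that $|d_t(f)|\le\bar d$ for a constant $\bar d$. Subtracting the common term $\epsilon_t^2$ from the squared residual leaves $l_t(f)=d_t(f)^2-2\epsilon_td_t(f)$. Take $\eta=\min\{1/(4\sigma^2),1/\bar d^2\}$. Conditionally on the past and the test price,

$$
\mathbb Ee^{-\eta l_t(f)}\le e^{-\eta d_t(f)^2/2}\le1-\eta d_t(f)^2/4 .
$$

Jensen's inequality gives, under the same conditioning,

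$$
\mathbb E\Big[-\log\sum_f\nu_t(f)e^{-\eta l_t(f)}\Big]\ge\frac\eta4\sum_f\nu_t(f)d_t(f)^2 .
$$

Summed over tests, the bracketed terms telescope to at most $2\log|\mathcal F|+\eta\sum_{\text{tests}}l_t(f^*)$, for any fixed candidate $f^*$. Choose $f^*$ closest to $(a,b)$. The average of $d_t(f)^2$ over the two test prices is of order $\|\theta^f_t-\theta_t\|^2$. Taking expectations therefore yields

$$
\sum_t\mathbb E\sum_f\nu_t(f)\|\theta_t^f-\theta_t\|^2\le C\big(\varepsilon^2+\rho^{-1}\log|\mathcal F|\big).
$$

By convexity, this bounds the regret outside tests up to a constant. Tests cost at most $C\rho T$. Q.E.D.

**Proof of Theorem 4.** Both counterexamples use $T=n^3$ periods, divided into $n$ blocks of length $L=n^2$. Identify a path that is constant on blocks with its heights $z\in\mathbb R^n$, and set $N=\infty$ on all other paths.

Let $k=\lceil\sqrt n\rceil$. Let $\mathcal F$ consist of the block paths with at most $k$ nonzero heights, each a multiple of $1/n$ in $[-1,1]$. Then $\log(2|\mathcal F|)\le C\sqrt n\log n$.

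Suppose $\|z\|_q\le1$ with $1\le q<2$. The entries outside the $k$ largest are at most $k^{-1/q}$ in absolute value, so their squares sum to at most $k^{1-2/q}$. Rounding the largest entries gives an element of $\mathcal F$ at squared distance at most $n^2k^{1-2/q}+k$ from the path. For such paths, the bound in Lemma 3 is at most $C$ times

$$
r_n(q):=n^{2-(2-q)/(2q)}+n^{7/4}\sqrt{\log n}.\tag{B.2}
$$

*(a)* Define

$$
N(z)=\min\{\|z'\|_1+\tau\|z''\|_2:z=z'+z''\}.
$$

Since $\|z\|_2\le N(z)\le\tau\|z\|_2$, the type constant is at most $\tau$. Multiplying coordinates by numbers in $[-1,1]$ cannot increase $N$, so $N$ is 1-stable.

Lemma 2 gives $\mathcal R^{\rm dep}(N)\ge cn^2$. Approximating $z'$ as above and discarding $z''$ gives $\mathcal R^*(N)\le C(r_n(1)+n^2/\tau^2)$. Take $n$ large.

*(b)* Assume statement 1. By Carathéodory's theorem, the matrix $\Sigma$ in the proof of Theorem 3 needs at most $2T^2$ terms. Lift each $x^i$ to a vector of norm at most 1 in $E$. The type inequality gives

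$$
\mathbb EN(X)^2\le C_q^2\Big(\sum_i\nu_i^{q/2}\Big)^{2/q}\le C_q^2(2T^2)^{2/q-1}.
$$

That proof now applies with this bound in place of $\tau^2$. Taking $q$ close to 2 proves statement 2.

Conversely, suppose the supremum $q$ of the types of $E$ is less than 2. The Maurey–Pisier theorem [14] states that, for this $q$, the space $E$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell_q^n$ for every $n$ and $\varepsilon>0$. We can thus choose $v_1,\dots,v_n\in E$ with

$$
\|z\|_q\le N(z):=\Big\|\sum_jz_jv_j\Big\|_E\le2\|z\|_q .
$$

This metric is modeled on $E$ and is 2-stable. Lemma 2 with $\delta=1/2$ gives $\mathcal R^{\rm dep}(N)\ge cn^2$, whereas $\mathcal R^*(N)\le Cr_n(q)$. By (B.2), the two differ by a positive power of $T$, so statement 2 fails. Q.E.D.

**Proof of Corollary 2.** The metric is 1-stable. Let $L=\lceil(T/B)^{4/(q+4)}\rceil$, so that

$$
T/\sqrt L\asymp T(BL/T)^{2/q}\asymp H .
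$$

*Lower bound.* Take $n=\lfloor T/L\rfloor$ blocks of length $L$. Let $X$ equal $\delta g_j$ on block $j$ and zero afterward. Then $N(X)\le2\delta B^{-1/q}\|g\|_q$, and $\mathbb E\|g\|_q^2\le Cn^{2/q}$. So the covariance of $X$ is admissible when $\delta^2=c/\sqrt L$.

A block with total precision $r$ contributes at least $r+L\delta^2/(1+\delta^2r)\ge c\sqrt L$ to the objective defining $G$. Theorem 1 gives $\mathcal R^*(N)\ge cH$.

*Upper bound for $q\ge2$.* Let row $t>L$ of $W$ average the preceding $L$ periods, and let the other rows vanish. For a lag $j$, split the periods into residue classes modulo $j$. Hölder's inequality gives, for $x\in K$,

$$
\sum_{t>j}(x_t-x_{t-j})^2\le j\,(T/j)^{1-2/q}B^{2/q}=T(Bj/T)^{2/q}.
$$

Hence $\|x-Wx\|^2\le L+T(BL/T)^{2/q}\le2T(BL/T)^{2/q}$. Every column has norm at most $L^{-1/2}$. Thus $\Psi\le CH$, and Theorem 2 proves (a).

*The case $q<2$.* Put $k=\lceil T/L\rceil$. Start a new segment whenever the path moves more than $(B/k)^{1/q}$ from the first value of the current segment. This produces at most $k$ segments. Replace the path on each segment by its first value, rounded to a multiple of $1/T$. Lemma 3 applies with $\varepsilon^2\le CH$ and $\log(2|\mathcal F|)\le Ck\log T$, and gives $\mathcal R^*(N)\le CH\sqrt{\log T}$.

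When $B=1$, the feasible paths are also feasible for $q=2$, so $\mathcal R^{\rm dep}(N)\le CT^{2/3}$. Lemma 2, applied to $\lfloor T^{1/3}\rfloor$ intervals of length $\lfloor T^{1/3}\rfloor^2$ with $\delta=1/2$, gives the reverse bound. Q.E.D.

## Appendix C: Proof of Theorem 5.

For $\Sigma\in\mathcal S_K$, let $f_\omega$ be its diagonal entries in the Fourier basis. Then $0\le f_\omega\le T$ and $f_\omega=f_{-\omega}$. The maximum of $\sum_{\omega\notin S}f_\omega$ over $\mathcal S_K$ is $\mathcal E(S)$.

**Upper bound.** Use a constant precision $\rho\in(0,1]$. Since $P_t\le\Sigma_{tt}\le1$, we have $\rho P_t\le2\log(1+\rho P_t)$. By (A.1), the matrix determinant lemma and Hadamard's inequality,

$$
\sum_t\log(1+\rho P_t)=\log\det(I+\rho\Sigma)\le\sum_\omega\log(1+\rho f_\omega).
$$

Consequently, for every $S$,

$$
G(\Sigma)\le\rho T+2|S|\log(1+T)/\rho+2\mathcal E(S).
$$

Take $\rho=\sqrt{|S|\log(1+T)/T}$. If this exceeds 1, use $G(\Sigma)\le T$ instead. If $S$ is empty, let $\rho\downarrow0$. Lemma 1 gives $\Psi\le C\Phi\sqrt{\log T}$, and Theorem 2 applies.

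**Lower bound.** Assume $\Phi>0$, and set $\rho=\Phi/T$. By the minimax theorem,

$$
\max_{\Sigma\in\mathcal S_K}\sum_\omega\min\{f_\omega,1/\rho\}
=\min_{z\in[0,1]^T}\max_{\Sigma\in\mathcal S_K}\sum_\omega\big(z_\omega/\rho+(1-z_\omega)f_\omega\big).
$$

Taking $S=\{\omega:z_\omega\ge1/2\}$ shows that the right side is at least $\frac12\min_S\{|S|/\rho+\mathcal E(S)\}$. This is at least $\Phi/3$, because $|S|/\rho\ge\sqrt{|S|T}-\Phi/4$.

Average a maximizing $\Sigma$ over cyclic shifts. The result $\bar\Sigma$ lies in $\mathcal S_K$ and is circulant with eigenvalues $f_\omega$. Put

$$
N'=\max\{N,\|\cdot\|_\infty\},\qquad\Lambda=\tau^2+4\log(2T).
$$

As in the proofs of Theorem 3 and (2.4), $\mathbb EN'(X)^2\le\Lambda$ for $X\sim\mathcal N(0,\bar\Sigma)$.

Let $\Sigma'$ be the real circulant matrix with eigenvalues

$$
f'_\omega=s\min\{f_\omega,1/\rho\}/(16\Lambda),
$$

where $s\in(0,1]$ is chosen so that $\operatorname{tr}\Sigma'=\Phi/(48\Lambda)$. Then $\Sigma'\preceq\bar\Sigma/(16\Lambda)$. Adding an independent centered Gaussian vector cannot decrease the expectation of a convex function. So Lemma A.1 applies to $N'$ and $\Sigma'$, and yields a path $Y\in K$.

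For a small constant $\kappa$, use the feasible environment

$$
\alpha_t=\alpha^\circ(1+\kappa Y_t),\qquad\beta_t=\beta^\circ(1+2\kappa Y_t).
$$

Let $R_t$ be the expected loss in period $t$, and let $R=\sum_tR_t$. The optimal price is $p^*(Y_t)$, where $p^*(z)=p^\circ(1+\kappa z)/(1+2\kappa z)$. The derivative of mean demand in $Y_t$ is $\kappa\alpha^\circ(1-p_t/p^\circ)$. Since $|p^*(z)-p^\circ|\le C|z|$ on $[-1,1]$,

$$
J_t\le C(R_t+\Sigma'_{tt}).
$$

The function $p^*$ has a Lipschitz inverse on its range $p^*([-1,1])$. Let $\zeta$ project a price onto this range and then apply the inverse. Lemma A.1 with $\psi(z)=z$ gives $R_t\ge cP_t(\Sigma',J)$.

Put $M=(\Sigma')^{1/2}$. Extending the sum in (A.1) to all periods can only lower its value, so

$$
R\ge c\operatorname{tr}\big[M(I+M\operatorname{diag}(J)M)^{-1}M\big].
$$

The trace is convex in $J$ and invariant under cyclic shifts of $J$. Replacing each entry of $J$ by the mean $\bar J$ therefore cannot increase it. Hence

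$$
R\ge c\sum_\omega\frac{f'_\omega}{1+\bar Jf'_\omega}.
$$

If $R>\Phi$, there is nothing to prove. Otherwise $\bar J\le C\rho$, and so $\bar Jf'_\omega\le C$. This gives $R\ge c\operatorname{tr}\Sigma'\ge c\Phi/\Lambda$, as required.

**Quadratic metrics.** The matrix $Q$ is circulant. Choosing the $j$ frequencies with the smallest eigenvalues gives the upper bound in (5.1).

Conversely, let $|S|=j<T$. Some frequency $\omega\notin S$ has eigenvalue at most $\lambda_{j+1}$. A suitable multiple of $\cos(\omega t)$ lies in $K$ and has squared norm $\min\{T/2,1/\lambda_{j+1}\}$. At least half of this energy is at frequency $\omega$. Thus $\mathcal E(S)\ge\frac14\min\{T,1/\lambda_{j+1}\}$. The minimum in (5.1) is at most $T$, so the lower bound follows. Q.E.D.
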